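# Monte Carlo Relaxation of the Harmonic Oscillator: A Rydberg Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxation rates of the Metropolis algorithm for the isotropic harmonic oscillator in $D\ge2$ dimensions, with trial displacements uniform in the radius. For every maximum displacement, infinitely many discrete rates lie below the continuum, so there is no localization transition. When the reduced maximum displacement exceeds $\xi_0\simeq1.749$, we prove that these rates accumulate like the levels of the $D$-dimensional hydrogen atom. We find the Rydberg constant exactly, and the quantum defect at angular momentum $\ell$ up to an error $O(1/(\ell+1))$, uniformly in the radial quantum number. At fixed $\ell$ the defect diverges logarithmically.

## 1. Introduction

A Metropolis simulation forgets its initial state at rates given by the spectrum of its master equation. This spectrum depends on how the trial moves are drawn, and it is poorly known even for a single particle in a harmonic well.

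Bouzida, Kumar and Swendsen [1] simulated this system with *uniform radius sampling*, in which the direction of a jump and its length are both uniformly distributed. Talbot, Tarjus and Viot (TTV) [2] proved that the acceptance ratio and all moments of the length of the displacement are then independent of the dimension $D$. They examined the spectrum only for $D=1$. There they argued that all nonzero eigenvalues behave as $\sqrt\pi/(2\xi)$ when the reduced maximum displacement $\xi$ is large.

Later rigorous work has given eigenvalue asymptotics for small jumps [3] and bounds on the spectral gap [4]. For long jumps, Chepelianskii, Majumdar, Schawe and Trizac [5] emphasized that the rejection probabilities form a continuum in the spectrum. They found that, in many examples, the last discrete relaxation mode merges with it at a critical jump amplitude (see also [6]). They observed this *localization transition* numerically in two and three dimensions too, and left the analysis of those cases open. In a one-dimensional box they found a Rydberg-like sequence of eigenvalues, which belongs to fast modes on the other side of the continuum [7].

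The closest mathematical results concern sums of a multiplication operator and an integral operator. Yafaev [8] and Borisov, Piatnitski and Zhizhina [9] gave conditions for such operators to have infinitely many eigenvalues. The latter authors also noted that a Fourier transform exchanges the roles of a convolution and a potential, an idea we use below.

Here we ask whether the slow modes of uniform radius sampling reveal the dimension that the static quantities hide. We show that they do, although the edge of the continuum does not. For $D\ge2$ and every $\xi$, there are infinitely many discrete modes. For $\xi>\xi_0\simeq1.749$, they follow the Rydberg formula of $D$-dimensional hydrogen, with an explicit quantum defect: see Eq. (9). This range contains the values $\xi\simeq1.763$ and $2.616$ that maximize the mean absolute and mean squared displacements [2].

## 2. One dimension

We choose the unit of length so that the Boltzmann factor is $e^{-|x|^2}$. The maximum displacement is then the parameter $\xi$ of TTV. A move from the point $t$ of the line is accepted with probability $\alpha(t)/(2\xi)$, where
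$$\alpha(t)=\int_{-\xi}^{\xi}\min\left(1,e^{-2st-s^2}\right)ds$$
is even in $t$. Put
$$\lambda_c=\frac{\alpha(0)}{2\xi}=\frac{\sqrt\pi\,\mathrm{erf}\,\xi}{2\xi},\qquad \lambda_*=\min\left(\lambda_c,\tfrac12\right),\qquad m=\alpha(0)-2\xi e^{-\xi^2}=4\int_0^\xi s^2e^{-s^2}ds .$$
One has $\lambda_c<1/2$ exactly when $\xi>\xi_0$, where $\xi_0\simeq1.749$ is the positive root of $\sqrt\pi\,\mathrm{erf}\,\xi=\xi$.

For $t\ge\xi/2$, $\alpha(t)=\xi+\int_0^\xi e^{-2st-s^2}ds$ decreases to $\xi$. For $0\le t\le\xi/2$,
$$\alpha(t)-2t=\int_0^\xi e^{-2st-s^2}ds+\int_0^{\xi-2t}e^{-2st-s^2}ds,$$
which is decreasing, and differentiation gives
$$\alpha'(t)=2t\,(\alpha(t)-2t)-2e^{-\xi^2}\sinh 2\xi t. \tag{1}$$
Thus $\alpha'(t)/t$ decreases strictly from $2m>0$, so on this interval $\alpha$ first increases and then possibly decreases. It follows that
$$\frac{\alpha(t)}{2\xi}>\lambda_*\quad(t\ne0),\qquad \alpha(t)=\alpha(0)+mt^2-\tfrac43|t|^3+O(t^4). \tag{2}$$
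Eq. (1) also gives $\alpha(t)\le\alpha(0)+\sqrt\pi\,t^2$ for $|t|\le\xi/2$.

## 3. $D$ dimensions

From now on $D\ge2$ and $r=|x|$. The Fourier variable is $p$, and $\langle p\rangle=(1+|p|^2)^{1/2}$. Unmarked norms and scalar products are those of $L^2(\mathbb R^D)$. Positive constants $c,C$ may change from line to line.

### 3.1 The continuum

A trial displacement is $h=s\theta$, with $s$ uniform on $[-\xi,\xi]$ and $\theta$ uniform on the unit sphere. Its density is $q(h)=|h|^{1-D}/(\xi|S^{D-1}|)$ for $|h|<\xi$. The relaxation rates form the spectrum of
$$Lf(x)=\int q(x-x')\min\left(1,e^{|x|^2-|x'|^2}\right)(f(x)-f(x'))\,dx'$$
in $L^2(e^{-r^2}dx)$; one Monte Carlo step is $1-L$. Multiplying functions by $e^{-r^2/2}$ turns $L$ into the self-adjoint operator $A-K$ on $L^2(\mathbb R^D)$, where
$$A(x)=\frac{\mathbb E\,\alpha(x\cdot\theta)}{2\xi},\qquad K(x,x')=q(x-x')\,e^{-\left||x|^2-|x'|^2\right|/2}.$$

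Let $\Gamma_D=\Gamma(D/2)/\Gamma((D-1)/2)$. Then $\mathbb E\theta_1^2=1/D$ and $\mathbb E|\theta_1|^3=4\Gamma_D/(\sqrt\pi(D^2-1))$. By Section 2, $A$ is continuous, exceeds $\lambda_*$ for $x\neq0$, tends to $1/2$ at infinity, and satisfies
$$A=\lambda_c+ar^2-br^3+O(r^4),\qquad a=\frac{m}{2\xi D},\qquad b=\frac{8\Gamma_D}{3\sqrt\pi\,\xi(D^2-1)}. \tag{3}$$
Without its cutoff at $|h|=\xi$, $q$ would be a Riesz kernel, with Fourier transform
$$\frac{\gamma}{|p|},\qquad \gamma=\frac{\sqrt\pi\,\Gamma_D}{\xi}. \tag{4}$$

The function $\bar K(x)=\int K(x,x')dx'$ is at most 1 and tends to 0 at infinity. By the Schur test, $K$ is the norm limit of its truncations to $|x|<j$, $|x-x'|>1/j$, which are Hilbert–Schmidt. Hence $K$ is compact, and the essential spectrum of $L$ (the continuum) is the closure of the range of $A$. *Its lower edge is $\lambda_*$, independently of $D$.*

### 3.2 Absence of a localization transition

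By *sector $\ell$* we mean the products of radial functions with one fixed real spherical harmonic of degree $\ell$. Denote the eigenvalues below $\lambda_*$ in this sector by $\lambda_{0,\ell}\le\lambda_{1,\ell}\le\cdots$.

We apply the usual dilation argument for Coulomb potentials [10]. Let $f$ range over the unit sphere of an $(n+1)$-dimensional space of smooth functions in the sector, supported in $1<r<2$. Put $f_\omega(x)=\omega^{-D/2}f(x/\omega)$.

If $\xi\ge\xi_0$, the last inequality of Section 2 and Eq. (4) give, for small $\omega$,
$$\xi\,(f_\omega,(A-K-\lambda_c)f_\omega)\le-\omega\sqrt\pi\,\Gamma_D\,(f,|p|^{-1}f)+C\omega^2, \tag{5}$$
uniformly in $\xi$. This is negative for small enough $\omega$.

If $\xi<\xi_0$, we use instead
$$(f,(A-K)f)=\int(A-\bar K)f^2+\frac12\iint K(x,x')(f(x)-f(x'))^2\le\int(A-\bar K)f^2+\frac{\xi^2}2\|\nabla f\|^2 .$$
Uphill moves contribute negatively to $A-\bar K$. This function is therefore at most the probability of a downhill trial, which is
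$$\frac{\mathbb E\min(2|x\cdot\theta|,\xi)}{2\xi}\le\frac12-\frac14\,\mathbb P\left(|x\cdot\theta|<\frac\xi4\right)\le\frac12-\frac cr$$
for large $r$. Thus $(f_\omega,(A-K-\frac12)f_\omega)\le-c/\omega+C/\omega^2<0$ for large $\omega$.

The min–max principle now gives the first result. *For $D\ge2$ and every $\xi>0$, each sector contains infinitely many eigenvalues below the continuum.* In particular, the spectral gap is always an isolated eigenvalue. Since Eq. (5) is uniform in $\xi$, one also has
$$\limsup_{\xi\to\infty}\ \xi\lambda_{n,\ell}<\frac{\sqrt\pi}{2}\qquad\text{for all }n,\ell. \tag{6}$$
None of these modes obeys the one-dimensional law of TTV.

## 4. Rydberg series

In this section $D\ge2$ and $\xi>\xi_0$ are fixed, and constants depend only on them.

Eqs. (3) and (4) suggest replacing $A-K-\lambda_c$ near the origin by $ar^2-\gamma/|p|$. This is the hydrogen Hamiltonian in the momentum representation [11], with the position of the oscillator playing the part of the electron's momentum. Its levels are $-R/(n+\ell+\frac{D-1}2)^2$, with $R=\gamma^2/(4a)$. The cubic term in Eq. (3) cannot be dropped, however: it turns out to shift these levels by amounts at least comparable to their spacing. Define
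$$R=\frac{\gamma^2}{4a}=\frac{\pi D\,\Gamma_D^2}{2\xi m},\qquad B=\frac{\gamma b}{\pi a^2}=\frac{32D^2\,\Gamma_D^2}{3\pi(D^2-1)m^2}, \tag{7}$$
and, for $0<\eta\le1$, the elliptic integral
$$\Phi(\eta)=\int_0^{\pi/2}\left(\frac1\Delta-\frac\Delta2\right)d\vartheta,\qquad \Delta=\sqrt{\cos^2\vartheta+\eta^2\sin^2\vartheta}. \tag{8}$$
It satisfies $\Phi(1)=\pi/4$, $\Phi(\eta)=\ln(1/\eta)+O(1)$ and $|\eta\Phi'(\eta)|\le C$.

**Theorem.** *Let $D\ge2$ and $\xi>\xi_0$. Then, uniformly in $n\ge0$ and $\ell\ge0$,*
$$\lambda_{n,\ell}=\lambda_c-\frac{R}{\nu_{n,\ell}^2},\qquad \nu_{n,\ell}=n+\ell+\frac{D-1}2-B\,\Phi\!\left(\frac{\ell+1}{n+\ell+1}\right)+O\!\left(\frac1{\ell+1}\right). \tag{9}$$

For example, $R=3\pi^2/(8\xi m)$ and $B=3/m^2$ in three dimensions.

The proof counts eigenvalues. The *index* of a quadratic form is the largest dimension of a subspace on which it is negative definite. For $0<E\le1$ put
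$$H=A-\lambda_c+E-K,\qquad \nu=\sqrt{R/E}.$$
The index $\mathcal N_\ell$ of $H$ in sector $\ell$ is the number of $n$ with $\nu_{n,\ell}<\nu$. All estimates below are uniform in $E$ and $\ell$.

### 4.1 Reduction to a differential operator

Let $J=\gamma/\langle p\rangle$. Appendix A shows that, for $f$ supported in $r\le\xi/4$,
$$\|Kf\|\le C\|Jf\|,\qquad |(f,(K-J)f)|\le C\left(\|Jf\|^2+\|r^2f\|^2\right). \tag{10}$$
With Eq. (3), this gives a constant $C_1$ such that, as forms on these functions,
$$u_--J-C_1J^2\le H\le u_+-J+C_1J^2,\qquad u_\pm=E+ar^2-br^3\pm C_1r^4. \tag{11}$$
Fix $\rho_-\le\xi/4$ so that $u_\pm\ge E+ar^2/2$ for $r\le\rho_-$. Consider, in sector $\ell$, the local forms
$$\mathcal Q_\pm(g)=\int\left(u_\pm|\nabla g|^2-\frac{\gamma^2g^2}{u_\pm}\pm C_2\,g^2\right),\qquad g\in H_0^1(r<\rho_\pm).$$
We claim that, for suitable $\rho_+$ and $C_2$,
$$\operatorname{ind}\mathcal Q_+\le\mathcal N_\ell\le\operatorname{ind}\mathcal Q_-+d_\ell, \tag{12}$$
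where the integers $d_\ell$ are independent of $E$ and vanish for large $\ell$.

Two preliminary estimates are needed. Let $\phi$ be a smooth radial cutoff, supported in $r<\rho_-$ and equal to 1 for $r\le\rho_-/2$. For $g\in H^1(\mathbb R^D)$,
$$\gamma^2\int\phi^2u_\pm|J^{-1}g|^2=\int u_\pm|\nabla(\phi g)|^2+O(\|g\|^2). \tag{13}$$
Indeed, $v=\phi^2u_\pm$ is smooth apart from its $r^3$ term, so $|\hat v|\le C\langle p\rangle^{-D-3}$. The difference between the left side and $\int v|\nabla g|^2$ has a Fourier kernel proportional to $\hat v(p-p')(\langle p\rangle\langle p'\rangle-p\cdot p')$. It is a bounded form, because
$$1\le\langle p\rangle\langle p'\rangle-p\cdot p'\le1+\tfrac12|p-p'|^2 .$$
An integration by parts then moves $\phi$ inside the gradient at a cost $O(\|g\|^2)$.

Next, $\|f\|_{H^{-3/2}}/\|f\|_{H^{-1}}$ tends uniformly to zero as the support of $f$ shrinks to the origin. This follows from Rellich's theorem, since for $D\ge2$ no nonzero element of $H^{-1}$ is supported at a point. Moreover, when $\phi f=f$, one has $(1-\phi)Jf=[J,\phi]f$, and this commutator has order $-2$. We may thus fix $\rho_+<\rho_-/2$ so that, for $f$ supported in $r\le\rho_+$,
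$$4C_1(f,J^3f)\le\|Jf\|^2,\qquad \|Jf\|\le2\|\phi Jf\|. \tag{14}$$

For the lower bound in Eq. (12), take $g\in H^1_0(r<\rho_+)$ and $f=g/u_+$. The positive operator $M=(J^{-1}+2C_1)^{-1}$ satisfies $J-M\ge2C_1J^2-4C_1^2J^3$. By Eq. (14) and completion of the square,
$$(f,(J-C_1J^2)f)\ge(f,Mf)\ge2(f,g)-(g,M^{-1}g).$$
Eq. (11) therefore gives
$$(f,Hf)\le-\int\frac{g^2}{u_+}+(g,J^{-1}g)+2C_1\|g\|^2\le\frac12\int\phi^2u_+|J^{-1}g|^2-\frac12\int\frac{g^2}{u_+}+2C_1\|g\|^2 .$$
By Eq. (13), this is at most $\mathcal Q_+(g)/(2\gamma^2)$ when $C_2$ is large.

For the upper bound, split $f=f_1+f_2$ into its parts inside and outside $r=\rho_+$. Because $\xi>\xi_0$, one has $A-\lambda_c\ge2c$ outside, for some $c>0$. The operator $F=(K-c)_+$ has finite rank and commutes with orthogonal transformations. Its rank $d_\ell$ in sector $\ell$ thus vanishes for large $\ell$. On the subspace $Ff_2=0$, of codimension at most $d_\ell$,
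$$(f,Hf)\ge(f_1,Hf_1)+c\|f_2\|^2-2\|Kf_1\|\|f_2\|\ge(f_1,Hf_1)-c^{-1}\|Kf_1\|^2 .$$
Put $g=Jf_1$. Using Eqs. (10) and (11), and $2f_1g\le u_-f_1^2+g^2/u_-$ on $r<\rho_+$, one obtains
$$(f,Hf)\ge\frac12\int\phi^2u_-|J^{-1}g|^2-\frac12\int\frac{(\phi g)^2}{u_-}-C\|g\|^2 .$$
By Eqs. (13) and (14), this is at least $\mathcal Q_-(\phi g)/(2\gamma^2)$ when $C_2$ is large. The linear map $f\mapsto\phi g$ therefore sends any subspace on which $H<0$ and $Ff_2=0$ injectively to one on which $\mathcal Q_-<0$. This proves Eq. (12).

### 4.2 Radial equation

Only finitely many $\nu_{n,\ell}$ lie below any given number, so we may assume that $\nu$ is large. Following Langer [12], put
$$r=\kappa e^\sigma,\qquad \kappa=\sqrt{E/a}=\frac{\gamma}{2a\nu},\qquad \Lambda=\ell+\frac{D-2}2,$$
and write the radial part of $g$ as $u_\pm^{-1/2}r^{1-D/2}y(\sigma)$. Functions vanishing near the origin are dense in $H_0^1$. Thus $\mathcal Q_\pm$ has the same index as
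$$\int\left(y'^2+(\Lambda^2-W_\pm)y^2\right)d\sigma,\qquad y\in C_c^\infty(-\infty,\sigma_\pm), \tag{15}$$
where $\sigma_\pm=\ln(\rho_\pm/\kappa)=\ln\nu+O(1)$ and
$$W_\pm=r^2\left(\frac{\gamma^2}{u_\pm^2}-\frac{\nabla^2\sqrt{u_\pm}}{\sqrt{u_\pm}}\mp\frac{C_2}{u_\pm}\right)=\frac{\gamma^2r^2}{u_\pm^2}+O\!\left(\frac{r^2}{u_\pm}\right).$$
Here we used $|\nabla u_\pm|^2\le Cu_\pm$ and $|\nabla^2u_\pm|\le C$. The remainder is bounded. Since $u_-\ge E$, one also has $W_-\le C\nu^2e^{2\sigma}$.

A second change of variable absorbs the cubic term. Set $\mu=\nu+\pi B/4$ and $\varepsilon=\pi B/(4\mu)$, so that $\nu=(1-\varepsilon)\mu$. Define $\tau(\sigma)$ and $P(\sigma)$ by
$$\sigma=\tau+\varepsilon\psi(\tau),\qquad \psi(\tau)=2e^\tau-\tanh\frac\tau2,\qquad P=\frac{\mu^2}{\cosh^2\tau}. \tag{16}$$
The derivative $w=d\sigma/d\tau$ is at least $1/2$, and each derivative of $\ln w$ is uniformly bounded. The function $\psi$ is chosen so that $\psi\sinh\tau=e^{2\tau}-\cosh\tau$.

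For $\sigma\le\sigma_-$, the quantity $\varpi=\varepsilon(1+e^\sigma)$ is bounded and $0<\sigma-\tau\le2\varpi$. Taylor's formula gives
$$\frac{\nu u_\pm}{\gamma r}=\cosh\sigma-\frac{\varepsilon e^{2\sigma}}{1-\varepsilon}+O(\varepsilon^2e^{3\sigma})=(1-\varepsilon)\cosh\tau+O(\varpi^2\cosh\sigma).$$
The left side and $\cosh\tau$ are both at least $c\cosh\sigma$. Hence $\gamma^2r^2/u_\pm^2-P=O(\nu^2\varpi^2/\cosh^2\sigma)=O(1)$. As $P$ decreases for $\tau>0$, we conclude that
$$W_\pm=P+O(1)\quad(\sigma<\sigma_\pm),\qquad P=O(1)\quad(\sigma\ge\sigma_+-1). \tag{17}$$

The action $I(\Lambda')=\pi^{-1}\int(P-\Lambda'^2)_+^{1/2}d\sigma$ can be computed exactly. It vanishes for $\Lambda'\ge\mu$. For $0<\Lambda'<\mu$, put $\eta=\Lambda'/\mu$ and $\tanh\tau=\sqrt{1-\eta^2}\sin\vartheta$, so that $1/\cosh\tau=\Delta$. Integrating the term containing $\psi'$ by parts yields
$$I=\mu(1-\eta)+\frac{\mu\varepsilon}\pi\int_{-\pi/2}^{\pi/2}\psi\tanh\tau\,d\vartheta .$$
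The even part of $\psi\tanh\tau$ is $2/\Delta-\Delta-1$, and therefore
$$I(\Lambda')=\nu-\Lambda'+B\,\Phi(\Lambda'/\mu). \tag{18}$$

### 4.3 Large angular momentum

Let $\mathcal M(\Lambda')$ be the number of integers $j\ge0$ with $j+\frac12<I(\Lambda')$. Appendix B proves the following uniform Bohr–Sommerfeld rule. *For large $\nu$ and every $\Lambda'>0$, there is a function $S(\sigma)$, bounded independently of $\nu$ and $\Lambda'$, such that on the whole line*
$$\operatorname{ind}\left(-\frac{d^2}{d\sigma^2}+\Lambda'^2-P-S\right)=\mathcal M(\Lambda'). \tag{19}$$

All our errors are now bounded potentials, which can be absorbed into $\Lambda^2$. Put $\Lambda_\pm=(\Lambda^2\pm C_3)^{1/2}$ with $C_3$ large. Choose a large $\ell_0$ such that $d_\ell=0$ and $\Lambda^2\ge2C_3$ for $\ell\ge\ell_0$. For these $\ell$,
$$\mathcal M(\Lambda_+)\le\operatorname{ind}\mathcal Q_+\le\mathcal N_\ell\le\operatorname{ind}\mathcal Q_-\le\mathcal M(\Lambda_-). \tag{20}$$
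The last inequality follows from Eqs. (17) and (19) by extending $y$ by zero.

For the first, take a smooth partition $\chi_1^2+\chi_2^2=1$ of fixed shape, with $\chi_1$ supported in $\sigma<\sigma_+$ and $\chi_2$ in $\sigma>\sigma_+-1$. By Eq. (17), for large $C$ the form $\mathfrak q(y)=\int(y'^2+(\Lambda^2+C-P)y^2)$ dominates the form (15) with $W_+$, and $\mathfrak q(\chi_2y)\ge0$. Thus
$$\mathfrak q(\chi_1y)\le\mathfrak q(\chi_1y)+\mathfrak q(\chi_2y)=\mathfrak q(y)+\int(\chi_1'^2+\chi_2'^2)y^2 .$$
For large $C_3$, the right side is at most the form of the operator in Eq. (19) with $\Lambda'=\Lambda_+$, as required.

At $\nu=\nu_{n,\ell}$ one has $\mathcal N_\ell\le n$, whereas $\mathcal N_\ell\ge n+1$ for every larger $\nu$. By Eq. (20) and continuity, $I(\Lambda_+)\le n+\frac12\le I(\Lambda_-)$ at $\nu=\nu_{n,\ell}$. Hence $I(\Lambda')=n+\frac12$ for some $\Lambda'=\Lambda+O(1/\ell)$, necessarily less than $\mu$. Eq. (18) becomes
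$$\nu_{n,\ell}+B\,\Phi(\Lambda'/\mu)=n+\ell+\frac{D-1}2+O(1/\ell).$$
In particular,
$$\frac{n+\ell+1}{\mu}=1+O\!\left(\frac{1+\ln(\mu/\Lambda')}{\mu}\right)=1+O(1/\ell).$$
The ratio of $\Lambda'/\mu$ to $(\ell+1)/(n+\ell+1)$ is therefore $1+O(1/\ell)$. Since $\eta\Phi'(\eta)$ is bounded, Eq. (9) follows for $\ell\ge\ell_0$.

### 4.4 Small angular momentum

For $\ell<\ell_0$, Eq. (9) asserts that $\nu_{n,\ell}=n-B\ln(n+1)+O(1)$. It suffices to prove
$$\mathcal N_\ell=\nu+B\ln\nu+O(1). \tag{21}$$
By Eq. (15), $\operatorname{ind}\mathcal Q_+$ is nonincreasing in $\ell$. The lower bound thus follows from Eq. (12), together with Eqs. (18) and (20) at $\ell_0$.

For the upper bound, drop $\Lambda^2$ from Eq. (15). Impose $y(\sigma_1)=0$ at $\sigma_1=-\ln\nu-C_4$, which changes the index by at most one. For large $C_4$ and $\sigma<\sigma_1$,
$$W_-\le C\nu^2e^{2\sigma}\le\frac1{4(\sigma-\sigma_1)^2},$$
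so this half-line contributes nothing, by Hardy's inequality.

On $(\sigma_1,\sigma_-)$, replace $W_-$ by $P+C$. The derivatives of $\ln P$ are bounded. The Liouville substitution $t=\int\sqrt P\,d\sigma$, $Y=P^{1/4}y$ therefore turns $y''+(P+C)y=0$ into $Y_{tt}+(1+O(1/P))Y=0$. The Prüfer angle of this equation advances at rate $1+O(1/P)$. By Sturm's oscillation theorem, the index is at most
$$\frac1\pi\int_{\sigma_1}^{\sigma_-}\sqrt P\,d\sigma+C\int_{\sigma_1}^{\sigma_-}\frac{d\sigma}{\sqrt P}+1 .$$
The endpoints correspond to $\tau=\pm\ln\nu+O(1)$, so the second integral is bounded. The first term equals
$$\frac\mu\pi\int\frac{1+\varepsilon\psi'}{\cosh\tau}\,d\tau=\nu+B\ln\nu+O(1).$$
This proves Eq. (21) and completes the proof of the theorem. ∎

## 5. Conclusion

For the harmonic oscillator in $D\ge2$ dimensions, uniform radius sampling has infinitely many discrete relaxation modes at every step size. For $\xi>\xi_0$, they are asymptotically those of a hydrogen atom whose accidental degeneracy is lifted by the kink in the Metropolis rule, which produces the $|t|^3$ term of Eq. (2). The quantum defect tends to $\pi B/4$ for $n=0$ and $\ell\to\infty$, and grows as $B\ln n$ at fixed $\ell$.

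The number of modes with $n+\ell=j$, counted with multiplicity, is asymptotic to $2j^{D-1}/(D-1)!$. For $\xi>\xi_0$, Eq. (9) therefore gives
$$\#\{\lambda<\lambda_c-E\}\sim\frac{2}{D!}\left(\frac RE\right)^{D/2}\qquad(E\to0),$$
so the dimension can be read from the relaxation spectrum.

The constant in the remainder of Eq. (9) has not been estimated, and the formula does not give accurate values for the lowest few eigenvalues. We have also not determined the law of accumulation for $\xi\le\xi_0$, where the edge of the continuum is $1/2$.

## Appendix A. Estimates on the kernel

We prove Eq. (10). Let $Q$ be convolution with $q$, and let $f$ be supported in $r\le\xi/4$. One has
$$\hat q(p)=\mathbb E\,\frac{\sin(\xi|p|\theta_1)}{\xi|p|\theta_1}.$$
The density of $\theta_1$ is smooth near zero, so Dirichlet's integral gives $|\hat q|\le C/\langle p\rangle$. Multiplication by a smooth function of compact support is bounded on $H^{-1}$, and hence
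$$\|Qf\|+\|Qe^{r^2/2}f\|\le C\|Jf\|. \tag{A1}$$

Only displacements $|h|\le\xi/2$ enter $(f,Qf)$, so the sharp cutoff of $q$ may be replaced there by a smooth one. The resulting kernel differs from the Riesz kernel by a smooth function that is homogeneous at large $|h|$. Its Fourier transform is thus bounded, and equals $\gamma/|p|$ up to a rapidly decreasing term at large $|p|$. It follows that
$$|(f,(Q-J)f)|\le C\|Jf\|^2. \tag{A2}$$

Now write
$$K=e^{-r^2/2}Qe^{r^2/2}-T,\qquad T(x,x')=2q(x-x')\sinh\frac{(|x'|^2-|x|^2)_+}2 .$$
By Eq. (A1), the first term maps $f$ to a function of norm at most $C\|Jf\|$. Its form differs from $(f,Qf)$ by
$$\left((e^{-r^2/2}-1)f,\,Qe^{r^2/2}f\right)+\left(Qf,\,(e^{r^2/2}-1)f\right)=O(\|r^2f\|\,\|Jf\|).$$

For $|x'|\le\xi/4$, the cutoff of $q$ plays no role in $T$. Since $|x'|^2-|x|^2\le2|x'||x-x'|$, the kernel and its weak derivatives satisfy
$$|T|+|\nabla_xT|+|\nabla_{x'}T|\le C|x'|^2\,T_0(x,x'),\qquad T_0=\frac{\mathbf 1_{|x|<|x'|}}{|x'|\,|x-x'|^{D-1}} .$$
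The kernel $T_0$ is homogeneous of degree $-D$. It is bounded on $L^2$ by the Schur test with the function $r^{-1/2}$, because both integrals in the test converge.

Thus $\|Tf\|_{H^1}\le C\|r^2f\|$, which gives $|(f,Tf)|\le C\|Jf\|\,\|r^2f\|$. Likewise $T^*$ is bounded from $L^2$ to $H^1(r<\xi/4)$, and duality gives $\|Tf\|\le C\|Jf\|$. Together with Eq. (A2), these bounds prove Eq. (10).

## Appendix B. Uniform quantization rule

We prove Eq. (19). The comparison with a harmonic oscillator is due to Miller and Good and was developed by Olver [13]. What is needed here is a bound that holds for all positions of the turning points.

If $\Lambda'\ge\mu$, take $S=0$. Otherwise the turning points are $\tau=\pm\tau_0$, with $\cosh\tau_0=\mu/\Lambda'$. By the definition of $I$, there is a unique increasing bijection $\zeta$ of the line with
$$\left(\frac{d\zeta}{d\sigma}\right)^2(2I-\zeta^2)=P-\Lambda'^2$$
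that sends the turning points to $\pm\sqrt{2I}$. Its smoothness is shown below. The substitution $y=\zeta_\sigma^{-1/2}Y(\zeta)$ identifies the form of the operator in Eq. (19) with $\int(Y'^2+(\zeta^2-2I)Y^2)d\zeta$, provided that
$$S=\tfrac12\{\zeta,\sigma\},\qquad \{\zeta,\sigma\}=(\ln\zeta_\sigma)_{\sigma\sigma}-\tfrac12\left[(\ln\zeta_\sigma)_\sigma\right]^2 .$$
This oscillator has index $\mathcal M(\Lambda')$. The chain rule for the Schwarzian derivative gives $\{\zeta,\sigma\}=w^{-2}(\{\zeta,\tau\}-\{\sigma,\tau\})$. It therefore remains to bound $\{\zeta,\tau\}$, which equals $\{z,\tau\}$ for $z=\zeta/\sqrt{2I}$.

*Away from one turning point.* For $\tau>-\tau_0$,
$$z'^2(z^2-1)=(\tau-\tau_0)k(\tau)^2,\qquad k^2=\text{const}\cdot w^2\,\frac{\sinh(\tau-\tau_0)}{\tau-\tau_0}\,\frac{\sinh(\tau+\tau_0)}{\cosh^2\tau}.$$
The positive function $k$ obeys $|k^{(j)}|\le C(1+(\tau+\tau_0)^{-j})k$ for $j=1,2$. Define
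$$\bar k(\tau)=\frac32\int_0^1t^{1/2}k(\tau_0+t(\tau-\tau_0))\,dt,\qquad Z=(\tau-\tau_0)\bar k^{2/3}.$$
Then $Z'=k\bar k^{-1/3}$ and $Z'^2Z=(\tau-\tau_0)k^2$. Because $2\tau_0+t(\tau-\tau_0)\ge t(\tau+\tau_0)$, differentiation under the integral shows that $\bar k$ obeys the same bounds as $k$. For fixed $\delta>0$, the first two derivatives of $\ln Z'$ are thus bounded on $\tau\ge-\tau_0+\delta/2$. So is $\{Z,\tau\}$.

Apply the same construction to $z^2-1$, with turning point 1 and $\sqrt{1+z}$ in place of $k$. It gives a smooth function $G$ on $z>-1$ with
$$G'>0,\qquad G'^2G=z^2-1,\qquad |\{G,z\}|\le\frac{C}{(1+z)^2}.$$
Its behavior at $-1$ and at infinity shows that $G(z)-G(-1)\le C(1+z)G'(z)$. One has $Z=G(z)$, so $z$ is smooth and $z'>0$. For $\tau\ge-\tau_0+\delta$, the bound on $(\ln Z')'$ gives
$$G'(z)z'=Z'(\tau)\le C\,[Z(\tau)-Z(\tau-\delta/2)]\le C\,[G(z)-G(-1)].$$
Hence $z'\le C(1+z)$, and $\{z,\tau\}=\{Z,\tau\}-\{G,z\}z'^2$ is bounded there. The reflected argument gives smoothness for $\tau<\tau_0$ and the bound for $\tau\le\tau_0-\delta$.

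*Near both turning points.* The remaining points satisfy $\tau_0<\delta$ and $|\tau|<\delta$, and $\delta$ is still free. In the analytic coordinate $X=\operatorname{sgn}(\tau)\sqrt{2\ln\cosh\tau}$, the pair $a_0=2I/\mu$, $\chi=\zeta/\sqrt\mu$ solves
$$\chi_X^2(a_0-\chi^2)=w^2(\tanh^2\tau_0-\tanh^2\tau)\left(\frac{d\tau}{dX}\right)^2. \tag{B1}$$
Let $\mathcal A$ be the Banach algebra of real power series that converge absolutely on a small fixed closed disc. As $(\varepsilon,\tau_0)\to0$, the right side of Eq. (B1) tends to $-X^2$ in $\mathcal A$. The left side is a polynomial map from $\mathbb R\times\{\chi:\chi,\chi_X\in\mathcal A\}$ to $\mathcal A$. At $(0,X)$ it takes the value $-X^2$, and its derivative is
$$(\dot a_0,\dot\chi)\mapsto\dot a_0-2X(X\dot\chi)_X .$$
This sends $\dot\chi=X^j$ to $-2(j+1)X^{j+1}$, so it is an isomorphism.

For small $\varepsilon$ and $\tau_0$, the inverse function theorem gives a solution of Eq. (B1) close to $(0,X)$. This solution is increasing and equals $\pm\sqrt{a_0}$ at the turning points. Integrating Eq. (B1) shows that it coincides with $(2I/\mu,\zeta/\sqrt\mu)$. Cauchy's estimates now bound $\{\zeta,\tau\}$ for $|\tau|,\tau_0,\varepsilon<\delta$, once $\delta$ is small. Since $\varepsilon<\delta$ for large $\nu$, this proves Eq. (19).
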